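\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\fK}{\mathfrak K}
\newcommand{\rd}{\mathrm d}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\partial}
\DeclareMathOperator{\OO}{O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Nonexistence of Implicit Regularizers for Deep Neural Networks}
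\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among all the parameters that fit the data, gradient flow on a linear model selects the one closest to the initialization. Similar variational descriptions hold for diagonal linear networks and for infinitely wide networks in the kernel regime. A basic question is whether gradient flow on a nonlinear neural network also minimizes some regularizer. Vardi and Shamir \cite{VS} answered it negatively for networks with a single ReLU neuron.

We answer it negatively for smooth fully-connected networks of any depth, trained with the quadratic loss. For every analytic non-polynomial activation, every width $m\geq2$ and almost every initialization, any continuous function that gradient flow minimizes is constant on the trained networks. For wide networks, its minimizers can therefore make arbitrary predictions at test points. For odd activations we also determine how well a regularizer can describe training approximately. If $\ga$ is the strength of feature learning, the error of the best regularizer is of order $\ga^2$, the same order as that of the plain distance to the initialization. This is $1/m$, up to logarithms, in the kernel scaling, and it does not vanish at infinite width in the feature learning scaling. The obstructions are commutators in the third and fourth kernels of the neural tangent hierarchy.
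\end{abstract}

\section{Introduction}

Modern neural networks have many more parameters than training samples. They can fit a training set in many ways, and the fits disagree on new inputs \cite{Zhang}. The predictions of a trained network are therefore decided by the training algorithm. The most common explanation of this choice is implicit regularization \cite{NTS,GLSS}: gradient descent is thought to return the simplest fit, for a measure of complexity that remains to be identified. Such a measure is known for several linear and nearly linear models, but none has been found for nonlinear networks. \emph{Is there any function of the parameters, however complicated, whose minimization explains which fit is selected?}

We consider a fully-connected network with $H\geq1$ hidden layers of width $m$. On an input $x\in\bR^d$ it computes
\begin{align}\label{e:net}
h^{1}_x=W^{1}x,\qquad h^{\ell}_x=\frac{W^{\ell}}{\sqrt m}\sigma(h^{\ell-1}_x),\quad 2\leq\ell\leq H,\qquad f(x,\theta)=\frac{a^\top\sigma(h^H_x)}{\sqrt m}.
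\end{align}
Here $W^1\in\bR^{m\times d}$, $W^2,\dots,W^H\in\bR^{m\times m}$ and $a\in\bR^m$, and $\theta$ is the vector of all their entries. We write $g_x=\nabla_\theta f(x,\theta)$. A training set $S=(X,y)$ consists of inputs $X=(x_1,\dots,x_n)$ and labels $y\in\bR^n$. All layers are trained from an initialization $\theta_0$ by gradient flow on the quadratic loss,
\begin{align}\label{e:gf}
\del_t\theta_t=\sum_{\beta=1}^n\big(y_\beta-f(x_\beta,\theta_t)\big)\,g_{x_\beta}(\theta_t).
\end{align}

\subsection{Implicit Regularization}

Fix $\theta_0$. We call $S$ \emph{regular} if the flow \eqref{e:gf} converges to a point $\theta_S$ which fits $S$, and the vectors $g_{x_\beta}(\theta_S)$ are linearly independent. In particular, the inputs of a regular training set are distinct. We write $f_S=f(\cdot,\theta_S)$ for the trained network.

A function $R$ of the parameters, with values in $(-\infty,\infty]$, is an \emph{implicit regularizer} if
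\begin{align}\label{e:reg}
\theta_S\in\argmin\{R(\theta):f(x_\beta,\theta)=y_\beta,\ 1\leq\beta\leq n\}\quad\text{for every regular }S.
\end{align}
It may depend on the architecture and on $\theta_0$, but not on $S$. Regularizers in function space are included, as are hard constraints such as balancedness of the layers. A constant function always satisfies \eqref{e:reg}, so the question is whether an informative one does. If $f$ is replaced by its linearization at $\theta_0$, then $R(\theta)=\|\theta-\theta_0\|$ satisfies \eqref{e:reg} and determines $\theta_S$. Wide networks are close to their linearization \cite{JGH,COB}, so one might expect a deformation of this $R$ to work at finite width, or when feature learning is weak.

\subsection{Contribution}

We show that no such deformation exists. Our tool is the neural tangent hierarchy (NTH) of Huang and Yau \cite{HY}, which they introduced to follow the tangent kernel along one training run. We use it to compare two runs that every regularizer must treat alike.

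\begin{itemize}
\item For analytic non-polynomial activations, any depth, any width $m\geq2$ and almost every initialization, an implicit regularizer is locally constant on the trained networks, outside a null set of training sets. If it is continuous, it is constant on them. For wide networks, its minimizers then take arbitrary values at test points.

\item For odd activations, we find the order of the best approximation of the trained predictor by the minimizers of a regularizer. No continuity is assumed. The distance to the initialization already attains this order, and in the feature learning scaling the error stays positive as $m\to\infty$.

\item We compute the limit of a commutator of fourth order kernels at every depth, and show that it is strictly positive. To pass from this commutator to the trained network, we show that the truncated NTH remains accurate when the parameters move by a small multiple of $\sqrt m$.
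\end{itemize}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, and for the operator norm of a matrix. For $v,w\in\bR^m$ we set $\langle v,w\rangle=v\cdot w/m$ and $|v|_p=(m^{-1}\sum_i|v_i|^p)^{1/p}$, and $vw$ is the entrywise product. For a path $u$, $|u|$ is the sum of the total variations of its coordinates.

In statements about wide networks, $\sigma$, $H$, $d$ and the inputs are fixed. The constants $c,C>0$, and those in $\OO(\cdot)$ and $\lesssim$, may depend on them but not on $m$ or $\ga$. An event holds with high probability if its probability tends to one as $m\to\infty$. ``Almost every'' refers to Lebesgue measure, or to the uniform measure for unit vectors.

\subsection{Related Work}

Descriptions of the form \eqref{e:reg} are known for mirror descent \cite{GLSS}, for diagonal linear networks \cite{Wood}, and, for suitable initializations, for two-layer linear networks and a single leaky ReLU neuron \cite{Azulay}. In \cite{Wood} the regularizer moves continuously from a kernel norm to the $\ell_1$ norm as feature learning gets stronger. For wide nonlinear networks, approximate descriptions come from the linearization \cite{JGH,COB,JM}. Margin maximization for classification losses \cite{LL} concerns a different limit, in which the parameters diverge.

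On the negative side, norms do not explain gradient flow in matrix factorization \cite{RC}, and there are convex problems in which no regularizer explains the generalization of stochastic gradient descent \cite{Dauber}. The closest work is that of Vardi and Shamir \cite{VS}. They proved that an implicit regularizer is essentially constant for a single ReLU neuron, and records only balancedness for a network with one hidden ReLU neuron. Their constructions use the flat part of the ReLU. To our knowledge, no such result was known for smooth activations, for deep or wide networks, or for random initializations.

Lie brackets of gradient fields were used in \cite{LWLA} to study when a flow is a mirror flow, and in \cite{MGP} to count conservation laws; see also \cite{NM}. Being a mirror flow is a property of the whole trajectory, whereas \eqref{e:reg} concerns only its endpoint. Our deduction of constancy from cycles of comparisons follows the strategy of \cite{VS}, and goes back to the theory of revealed preference \cite{Hou}.

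The hierarchy appeared in \cite{HY} and, independently, in \cite{DG}. We use it in the integrated form of Chen and Fliess \cite{Fliess}. Perturbative computations in \cite{RYH} show that the $1/m$ correction depends on the training algorithm. Formal expansions in the strength of feature learning are given in \cite{BP}.

\section{Main results}

\begin{assumption}\label{a:analytic}
The activation $\sigma:\bR\to\bR$ is real analytic and is not a polynomial.
\end{assumption}

This covers the hyperbolic tangent, the sigmoid, softplus and GELU.

We need to say which training sets are considered, since gradient flow need not converge in general. For a regular $S$ and an input $z$, let $S^z$ be obtained from $S$ by adding the sample $(z,f_S(z))$. The pairs $(S,z)$ for which $S$ has $n$ samples and both $S$ and $S^z$ are regular form an open set (Lemma \ref{l:analytic}). Let $\cP_n$ be the union of those connected components of this set which contain a pair with $y=f(X,\theta_0)$. Let $\cD_n$ be the set of all $S$ that occur in $\cP_n$. Thus $\cD_n$ consists of the training sets that can be reached from one that is already fitted, without losing regularity along the way. For a wide network and well-conditioned inputs, it contains all labels within distance $c\sqrt m$ of the initial outputs.

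\begin{theorem}\label{t:exact}
Under Assumption \ref{a:analytic}, let $H\geq1$, $m\geq2$, $d\geq3$ and $1\leq n\leq1+m(d-3)$. For almost every $\theta_0$, the open set $\cD_n$ is nonempty, and every implicit regularizer $R$ has the following properties.
\begin{enumerate}
\item[(i)] The function $S\mapsto R(\theta_S)$ is constant in a neighborhood of almost every $S\in\cD_n$.
\item[(ii)] If $R$ is continuous, or if only $S\mapsto R(\theta_S)$ is continuous, then $R(\theta_S)=R(\theta_0)$ for all $S\in\cD_n$.
\end{enumerate}
\end{theorem}

The exceptional set in (i) cannot be removed, because the indicator function of $\{\theta\neq\theta_0\}$ satisfies \eqref{e:reg}. The theorem applies to any random initialization with a density, whatever its scale. We now turn to wide networks.

\begin{assumption}\label{a:wide}
Each derivative $\sigma^{(j)}$, $j\geq1$, is bounded. The entries of $\theta_0$ are independent standard Gaussians. Training and test inputs are taken from a fixed finite set $\cX$ on which the limiting tangent kernel $\fK^{(2)}(x,x')=\lim_{m\to\infty}g_x(\theta_0)\cdot g_{x'}(\theta_0)$ is positive definite.
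\end{assumption}

The limit exists, and for nonconstant $\sigma$ it is positive definite whenever $\cX$ is linearly independent (Proposition \ref{p:limit}).

\begin{corollary}\label{c:vacuous}
Under Assumptions \ref{a:analytic} and \ref{a:wide}, let $d\geq4$. There is $c>0$ such that the following holds with high probability. Let $R$ be any continuous implicit regularizer, let $X\subset X^+\subsetneq\cX$, and assign to the points $x\in X^+$ any labels with $|y_x-f(x,\theta_0)|\leq c\sqrt m$. Then some minimizer of $R$, subject to fitting the labels on $X$ alone, predicts $y_x$ at every $x\in X^+\setminus X$.
\end{corollary}

A continuous regularizer which gradient flow minimizes exactly thus says nothing about test predictions. It remains to ask how well a regularizer can describe them approximately.

For $\ga>0$, let $\mathcal S_\ga$ be the family of training sets with distinct inputs in $\cX$ and labels
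\begin{align}\label{e:labels}
y_x=f(x,\theta_0)+\ga\sqrt m\,r_x,\qquad |r_x|\leq1.
\end{align}
Up to a change of time, training on such a set is the same as training the rescaled network
\begin{align*}
F(x,\theta)=\frac{f(x,\theta)-f(x,\theta_0)}{\ga\sqrt m}
\end{align*}
on the labels $r_x$. The choice $\ga=m^{-1/2}$ is the kernel scaling. A fixed $\ga$ is the feature learning, or maximal update, scaling \cite{YH,BP}. The error of a function $R$ is
\begin{align*}
\cE_\ga(R)=\sup_{S\in\mathcal S_\ga}\ \sup_{\theta}\ \max_{x\in\cX}|F(x,\theta)-F(x,\theta_S)|,
\end{align*}
where $\theta$ ranges over the minimizers of $R$ subject to fitting $S$. We set $\cE_\ga(R)=\infty$ if some $S$ has no minimizer. We do not assume \eqref{e:reg} here, and $R$ may depend on $\theta_0$, $\ga$ and $\cX$.

\begin{theorem}\label{t:approx}
Under Assumptions \ref{a:analytic} and \ref{a:wide}, let $\sigma$ be odd and $d\geq5$. For almost every choice of five unit vectors, and every $\cX$ containing them, there are $c,C,\ga_0>0$ such that the following holds with high probability. For all $0<\ga\leq\ga_0$, every $S\in\mathcal S_\ga$ is regular, and
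\begin{align}\label{e:approx}
c\ga^2\leq\inf_R\cE_\ga(R)\leq\cE_\ga\big(\|\cdot-\theta_0\|\big)\leq C(\ga^2+\kappa\ga).
\end{align}
The infimum is over all functions $R$. The quantity $\kappa$ depends only on $\theta_0$ and $\cX$, and tends to zero in probability.
\end{theorem}

In the notation of Section \ref{s:overview}, $\kappa=\sqrt m\max_{\cX^3}|K^{(3)}_0|$. For linearly independent $\cX$, \cite[Theorem 2.3]{HY} gives $\max|K_0^{(3)}|\lesssim(\ln m)^C/m$ with high probability. Two cases of \eqref{e:approx} are of particular interest.

(i) In the kernel scaling, for such $\cX$, the optimal error lies between $c/m$ and $C(\ln m)^C/m$. No regularizer reproduces even the first finite width correction.

(ii) For fixed $\ga\leq\ga_0$, the optimal error is of order $\ga^2$ for all large $m$. The family of regularizers found for diagonal linear networks in \cite{Wood} therefore has no analogue for the networks \eqref{e:net}, even in the infinite width limit.

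\section{Technique overview}\label{s:overview}

Suppose that $\theta$ minimizes $R$ subject to fitting $S$, and add to $S$ some samples labeled by $\theta$ itself. The feasible set shrinks and still contains $\theta$, so $\theta$ is still a minimizer. Gradient flow does not share this invariance. We measure the failure with the hierarchy.

Let $L_x=g_x\cdot\nabla_\theta$ be the derivative along $g_x$. The kernels of the NTH are
\begin{align*}
K^{(j+1)}(x,x_1,\dots,x_j)=L_{x_j}\cdots L_{x_1}f(x,\cdot),
\end{align*}
and $K_0^{(j)}$ denotes their value at $\theta_0$. In particular $K^{(2)}(x,x')=g_x\cdot g_{x'}$ is the tangent kernel. Consider a flow driven by a path $u$ with $u(0)=0$,
\begin{align*}
\del_t\theta_t=\sum_\beta g_{x_\beta}(\theta_t)\,\dot u_\beta(t).
\end{align*}
Gradient flow is the case where $\dot u$ is the residual. For any smooth $G$ we have $\del_tG(\theta_t)=\sum_\beta L_{x_\beta}G(\theta_t)\dot u_\beta$. Define
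\begin{align*}
I_{\beta_1\cdots\beta_j}(t)&=\int_{t>t_1>\cdots>t_j>0}\rd u_{\beta_1}(t_1)\cdots\rd u_{\beta_j}(t_j),\\
K^{(j+1)}[u](x)&=\sum_{\beta_1,\dots,\beta_j}K^{(j+1)}(x,x_{\beta_1},\dots,x_{\beta_j})\,I_{\beta_1\cdots\beta_j}(\infty).
\end{align*}
Integrating $p$ times gives, for a fixed network and $|u|\to0$,
\begin{align}\label{e:chen}
f(x,\theta_\infty)-f(x,\theta_0)=\sum_{j=2}^pK_0^{(j)}[u](x)+\OO(|u|^p).
\end{align}
The same argument applies to $\nabla_xf$, so \eqref{e:chen} may be differentiated in $x$.

Suppose that $K=K_0^{(2)}(X,X)$ is positive definite and the initial residual is $KU$. The linearized network is then driven by the path
\begin{align}\label{e:path}
u^{X,U}(t)=(I-e^{-tK})U.
\end{align}
Enlarge $X$ to $X'$, label the new inputs by the trained linearized network, and extend $U$ by zeros. The new run is driven by $u^{X',U}$. The two paths have the same endpoint $U$, which is all that $K_0^{(2)}[u]$ sees. However, they take different routes, and the higher kernels see this.

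To remove the first term of \eqref{e:chen} exactly, we subtract from a function $\chi$ its kernel interpolant:
\begin{align*}
P_X\chi(x)=\chi(x)-K_0^{(2)}(x,X)K_0^{(2)}(X,X)^{-1}\chi(X).
\end{align*}
This operator fixes the functions that vanish on $X$, and annihilates $K_0^{(2)}[u]$ if $u$ is supported on $X$. The difference of the two trained networks is therefore governed by
\begin{align}\label{e:defect}
P_{X'}\big(K_0^{(j)}[u^{X',U}]-K_0^{(j)}[u^{X,U}]\big),\qquad j=3,4.
\end{align}

For Theorem \ref{t:exact} we use $j=3$. We show that the two networks have different slopes at each training input. Move an input along the graph of one network, retrain, and move it back along the graph of the other. This changes its label, in either direction, and cannot increase $R$. Hence $R$ is locally constant.

For Theorem \ref{t:approx} we need $j=4$, since the rescaled third kernel vanishes as $m\to\infty$. For inputs in two orthogonal subspaces, \eqref{e:defect} is controlled by the commutator $(L_{x'}L_z-L_zL_{x'})K^{(2)}(x,z)$, which we compute in Appendix \ref{s:initial}.

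We also need \eqref{e:chen} for $|u|$ of order $\ga\sqrt m$. The coordinatewise estimates of \cite{HY} stop short of this scale. In Appendix \ref{s:prior} we compare the true trajectory with the truncated one in the Euclidean norm, so that moment bounds are needed only at initialization. This is a weak--strong stability argument, of a kind familiar from fluid dynamics. The theorems are proved in Appendix \ref{s:proofs}.

\section{Discussion and future directions}

We have shown that the solution selected by gradient flow on a smooth neural network is not described by a regularizer. The flow remembers the order in which the samples were fitted, and a minimization problem cannot record this. The lower bound in Theorem \ref{t:approx} uses only that the learning rule is unchanged when correctly predicted samples are added, so it applies to every rule with this property. Some questions remain open.

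Firstly, Theorem \ref{t:approx} is proved for odd activations and small $\ga$. Oddness is used only to show that the fourth order term is not identically zero. We expect the same conclusion for other smooth nonlinear activations. Our method does not cover large $\ga$ or the ReLU.

Secondly, we treat gradient flow with the quadratic loss. For discrete gradient descent the iterated integrals become iterated sums, and the step size enters the obstruction.

Finally, a regularizer that depends on the training set is not excluded, since an unrestricted one trivially exists. It would be interesting to find a weak form of dependence which captures the correction of order $\ga^2$.

\appendix

\section{Initial Estimates}\label{s:initial}

In this section we show that the terms \eqref{e:defect} do not vanish. We begin with $j=3$, at fixed width. Let $X'=(X,z)$ be such that $K_0^{(2)}(X',X')$ is positive definite. For $U\in\bR^n$, $e\in\bR^d$ and $1\leq\al\leq n$, set
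\begin{align}\label{e:Q}
Q_\al=e\cdot\nabla_xP_{X'}\big(K_0^{(3)}[u^{X',U}]-K_0^{(3)}[u^{X,U}]\big)(x)\Big|_{x=x_\al}.
\end{align}

\begin{proposition}\label{p:third}
Under the assumptions of Theorem \ref{t:exact}, for almost every $(\theta_0,X,z,U,e)$ the matrix $K_0^{(2)}(X',X')$ is positive definite and $Q_\al\neq0$ for all $\al$.
\end{proposition}

\begin{proof}
Since $\int_0^\infty e^{-tK}\otimes e^{-tK}\rd t=(K\otimes I+I\otimes K)^{-1}$, the double iterated integrals of \eqref{e:path} are rational in $K$ and $U$. Hence $Q_\al$ is a quotient of two analytic functions defined for all $(\theta_0,X,z,U,e)$. The denominator does not vanish where $K_0^{(2)}(X',X')$ is positive definite. A nonzero analytic function vanishes only on a null set. By symmetry between the inputs, it therefore suffices to find one point at which this matrix is positive definite and $Q_1\neq0$.

\emph{Reduction to the first layer.} Multiply all inputs and $e$ by $\tau$, and divide $W^1$ by $\tau$. In the original variables, $L_x$ becomes $\tau^2L_x^{\rm first}+L_x^{\rm rest}$, where the two terms involve $W^1$ and the other layers respectively. So $\tau^{-2}K_0^{(2)}$ and $\tau^{-4}K_0^{(3)}$, together with their input derivatives, converge as $\tau\to\infty$ to the kernels of the model in which only $W^1$ is trained. Multiplying $K_0^{(2)}$ by a positive constant changes neither $P_{X'}$ nor the iterated integrals. It is thus enough to find the required point in this model.

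\emph{Choice of the point.} Set all weights outside the first layer equal to one, and write $W=W^1$. Then $f=\Psi(Wx)$, where $\Psi(h)=\psi(\sum_i\sigma(h_i))$ for a nonconstant analytic function $\psi$. The gradient is $g_x=\nabla\Psi(Wx)x^\top$. Choose $h\in\bR^m$ with
\begin{align*}
\psi'\Big(\sum_i\sigma(h_i)\Big)\neq0,\qquad\sigma'(h_1)\sigma'(h_2)\neq0,\qquad\sigma''(h_1)\neq\sigma''(h_2).
\end{align*}
Let $b=\nabla\Psi(h)$ and $M=\nabla^2\Psi(h)$, and let $v$ be the component of $Mb$ orthogonal to $b$. The vector $b$ is a nonzero multiple of $\sigma'(h)$. Modulo $b$, the vector $Mb$ is a nonzero multiple of $\sigma''(h)\sigma'(h)$. Hence $v\neq0$.

With the standard basis $e_1,\dots,e_d$, take
\begin{align*}
x_1=e_1,\quad z=\tfrac12e_1+e_2,\quad e=e_3,\qquad We_1=h,\quad We_2=\tfrac12h,\quad We_3=b.
\end{align*}
Then $g_{x_1}=bx_1^\top$ and $g_z=bz^\top$.

For $i\geq4$ let $We_i=\omega$, a vector with distinct positive entries. The functions $s\mapsto\sigma'(s\omega_k)$, $1\leq k\leq m$, are linearly independent. Indeed, $\sigma'$ has infinitely many nonzero Taylor coefficients, so a linear relation gives $\sum_kc_k\omega_k^j=0$ for infinitely many $j$, which forces $c=0$. Moreover $s\mapsto\sum_k\sigma(s\omega_k)$ is not constant, so $\psi'$ of this sum has isolated zeros. We can therefore choose $s_1,\dots,s_m$ such that the vectors $\nabla\Psi(s_j\omega)$ are linearly independent. We take $x_2,\dots,x_n$ among the $m(d-3)$ points $s_je_i$, $i\geq4$. Their gradients are linearly independent, and are orthogonal to all matrices supported on the first three columns. In particular $K_0^{(2)}(X',X')$ is positive definite.

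\emph{Evaluation of $Q_1$.} Take $U=(1,0,\dots,0)$. The path $u^{X,U}$ is a segment. The path $u^{X',U}$ has the same endpoints and lies in the plane of the coordinates $x_1,z$. Let $K$ be the corresponding $2\times2$ block of the kernel. The symmetric part of $I_{\beta_1\beta_2}(\infty)$ depends only on the endpoint. The antisymmetric part vanishes for the segment, and for $u^{X',U}$ it is given by
\begin{align*}
A=\frac12\int(u_z\rd u_1-u_1\rd u_z)=\frac12\int_0^\infty\det(e^{-tK}U,e^{-tK}KU)\,\rd t=\frac{\|b\|^2}{4\tr K}\neq0.
\end{align*}
Next,
\begin{align*}
K_0^{(3)}(x,x_1,z)-K_0^{(3)}(x,z,x_1)=g_x\cdot(L_zg_{x_1}-L_{x_1}g_z)=g_x\cdot\tfrac12Mb\,(x_1-z)^\top.
\end{align*}
On a function of the form $x\mapsto g_x\cdot\xi$, the operator $P_{X'}$ projects $\xi$ orthogonally to the gradients at $X'$. Here this replaces $Mb$ by $v$. Finally, the derivative of $g_x$ in the direction $e_3$ at $x_1$ is $Mb\,e_1^\top+b\,e_3^\top$. Therefore $Q_1=A\|v\|^2/4\neq0$.
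\end{proof}

In the rest of this section, $\sigma$ and $\theta_0$ are as in Assumptions \ref{a:analytic} and \ref{a:wide}. We write $A^\ell=W^\ell/\sqrt m$ for $\ell\geq2$, and
\begin{align*}
s_x^\ell=\sigma(h_x^\ell),\qquad q_x^H=a,\qquad b_x^\ell=\sigma'(h_x^\ell)q_x^\ell,\qquad q_x^{\ell-1}=(A^\ell)^\top b_x^\ell.
\end{align*}
The components of $g_x$ along $a$, $W^\ell$ and $W^1$ are
\begin{align}\label{e:grad}
s_x^H/\sqrt m,\qquad b_x^\ell(s_x^{\ell-1})^\top/m,\qquad b_x^1x^\top/\sqrt m.
\end{align}
Set $\varphi_x=f(x,\cdot)/\sqrt m=\langle a,s_x^H\rangle$ and $D_x=\sqrt mL_x$. Then
\begin{align}\label{e:rules}
D_xa=s_x^H,\qquad D_xA^\ell=b_x^\ell(s_x^{\ell-1})^\top/m,\qquad D_xW^1=b_x^1x^\top.
\end{align}
These are the replacement rules of \cite{HY}, rescaled. The rescaled kernels are
\begin{align*}
\cK^{(j+1)}(x,x_1,\dots,x_j)=D_{x_j}\cdots D_{x_1}\varphi_x(\theta_0)=m^{(j-1)/2}K_0^{(j+1)}(x,x_1,\dots,x_j).
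\end{align*}

We call a vector \emph{tame} if it is obtained from $a$, $h_x^\ell$ and $\sigma^{(j)}(h_x^\ell)$, $j\geq0$, by a fixed finite number of the following operations: entrywise products; multiplication by $A^\ell$ or $(A^\ell)^\top$; and linear combinations whose coefficients are polynomials in the numbers $x\cdot x'$ and in the products $\langle v,w\rangle$ of earlier vectors. A direction in parameter space is \emph{tame} if it changes $a$ by a tame vector, $A^\ell$ by a finite sum of terms $vw^\top/m$, and $W^1$ by a finite sum of terms $vx^\top$, with $v,w$ tame.

By the product rule, the derivative of a tame vector in a tame direction is tame. By \eqref{e:rules}, all the directions $D_{x_j}\cdots D_{x_1}\theta$ are tame. Hence each $\cK^{(j)}$ is a polynomial in inner products of inputs and of tame vectors. To evaluate these we use the following form of the master theorem for tensor programs.

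\begin{lemma}[{\cite[Theorem 2.10]{Yang}}]\label{l:master}
Start from finitely many vectors in $\bR^m$ whose coordinates are i.i.d.\ copies of a fixed, possibly degenerate, Gaussian vector, and from independent matrices with i.i.d.\ $\mathcal N(0,1/m)$ entries. Generate finitely many further vectors, by multiplying by these matrices or their transposes, and by applying coordinatewise smooth functions whose derivatives are polynomially bounded. Then for every such function $\psi$,
\begin{align*}
\frac1m\sum_{i=1}^m\psi(v_i^1,\dots,v_i^k)\to\bE\,\psi(Z^{v^1},\dots,Z^{v^k})\quad\text{almost surely}.
\end{align*}
The variables $Z^v$ are defined recursively. For the initial vectors they have the given Gaussian law, and coordinatewise functions act on them directly. If $B$ is one of the matrices or its transpose, then
\begin{align*}
Z^{Bv}=\hat Z^{Bv}+\sum_wZ^w\,\bE\frac{\del Z^v}{\del\hat Z^{B^\top w}},
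\end{align*}
where the sum is over the vectors $B^\top w$ generated earlier. The $\hat Z^{Bv}$ are centered and jointly Gaussian, with $\bE\hat Z^{Bv}\hat Z^{Bv'}=\bE Z^vZ^{v'}$. The families for different $B$, where $B$ and $B^\top$ count as different, are independent of each other and of the initial variables.
\end{lemma}

\begin{proposition}\label{p:limit}
At $\theta_0$, every tame vector satisfies $|v|_p\lesssim1$ with high probability, for each fixed $p$. Each $\cK^{(j)}$ converges in probability to a deterministic kernel $\fK^{(j)}$, and $\fK^{(3)}=0$. On a finite family of inputs, $\fK^{(j)}$ is a continuous function of their Gram matrix. Where the Gram matrix is positive definite, this function is analytic and $\fK^{(2)}$ is positive definite.
\end{proposition}

\begin{proof}
The scalar coefficients in a tame vector can be pulled out by multilinearity. Lemma \ref{l:master} then gives the moment bounds and the convergence. The map $a\mapsto-a$ preserves the law of $\theta_0$ and changes the sign of $\cK^{(3)}$, so $\fK^{(3)}=0$.

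Generate the vectors $h_x^\ell$ first. Their variables $Z_x^\ell$ are centered Gaussian and independent for different $\ell$. Their covariances are $\Sigma^1_{xx'}=x\cdot x'$ and $\Sigma^{\ell+1}_{xx'}=\bE\sigma(Z_x^\ell)\sigma(Z_{x'}^\ell)$. Every other $Z^v$ is a polynomial in the $\sigma^{(j)}(Z_x^\ell)$ and in Gaussian variables, whose coefficients and covariances are earlier expectations. Gaussian integration by parts removes the polynomial factors. By induction, every expectation that occurs is a polynomial in the numbers $x\cdot x'$ and the moments $\bE\prod_i\sigma^{(j_i)}(Z_{x_i}^\ell)$.

These moments are continuous in $\Sigma^\ell$. Writing them as integrals against the Gaussian density shows that they are analytic where $\Sigma^\ell$ is positive definite. In that case $(Z_x^\ell)_x$ has full support. Since $\sigma$ is not constant, $\Sigma^{\ell+1}$ is positive definite too. Finally $\fK^{(2)}\succeq\Sigma^{H+1}$ by \eqref{e:grad}.
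\end{proof}

For unit inputs with $x\cdot x'=\rho$, define $C_0(\rho)=\rho$ and
\begin{align*}
C_\ell(\rho)=\bE\sigma(Z_x^\ell)\sigma(Z_{x'}^\ell),\qquad\dot C_\ell(\rho)=\bE\sigma'(Z_x^\ell)\sigma'(Z_{x'}^\ell),\qquad\mu_\ell=\bE\sigma'(Z_x^\ell),\\
\Theta_k=\sum_{\ell=1}^kC_{\ell-1}\dot C_\ell\cdots\dot C_k,\qquad\nu_k=(H-k+1)\prod_{j=k+1}^H\mu_j^2.
\end{align*}
If $\sigma$ is odd, then $C_\ell(0)=0$ for all $\ell$. Inputs in orthogonal subspaces then have independent variables $Z^\ell$, and $\fK^{(2)}$ vanishes between them by \eqref{e:grad}.

\begin{proposition}\label{p:commutator}
Let $\sigma$ be odd, and let $x,x',z$ be unit vectors with $z\perp x$, $z\perp x'$ and $x\cdot x'=\rho$. Then
\begin{align}\label{e:commutator}
\fK^{(4)}(x,z,z,x')-\fK^{(4)}(x,z,x',z)=\sum_{k=1}^H\nu_k^2\big(\Theta_k(1)C_k(\rho)-\Theta_k(\rho)C_k(1)\big).
\end{align}
This is zero for $\rho=1$ and strictly positive for $0<\rho<1$.
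\end{proposition}

\begin{proof}
The left side is the limit of $(D_{x'}D_z-D_zD_{x'})(g_x\cdot g_z)$. The commutator is the derivative along $\sqrt m(D_{x'}g_z-D_zg_{x'})$. By the symmetry of Hessians, $\sqrt m\nabla_\theta(g_x\cdot g_z)=D_xg_z+D_zg_x$. So we need the limit of
\begin{align}\label{e:product}
(D_xg_z+D_zg_x)\cdot(D_{x'}g_z-D_zg_{x'}).
\end{align}

Each vector here is $D_\beta g_\al$ for a pair of orthogonal unit inputs $\al,\beta$. For such a pair, \eqref{e:rules} gives $D_\beta h_\al^1=0$ and
\begin{align*}
D_\beta h_\al^{\ell+1}=\langle s_\beta^\ell,s_\al^\ell\rangle b_\beta^{\ell+1}+A^{\ell+1}\big(\sigma'(h_\al^\ell)D_\beta h_\al^\ell\big).
\end{align*}
Thus $D_\beta h_\al^\ell$ is a combination of tame vectors whose coefficients tend to zero. All terms containing it can be dropped in the limit. What remains is
\begin{align*}
D_\beta q_\al^H=s_\beta^H,\qquad D_\beta b_\al^\ell=\sigma'(h_\al^\ell)D_\beta q_\al^\ell,\qquad D_\beta q_\al^{\ell-1}=\langle b_\beta^\ell,b_\al^\ell\rangle s_\beta^{\ell-1}+(A^\ell)^\top D_\beta b_\al^\ell.
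\end{align*}

We apply Lemma \ref{l:master}. By downward induction, the variables of the $q_\al^\ell$ are centered Gaussian and independent of the forward variables; the correction terms vanish because they are linear in such variables. It follows that $\langle b_\beta^\ell,b_\al^\ell\rangle\to\prod_{j\geq\ell}\mu_j^2$.

We claim that the variable of $D_\beta b_\al^\ell$ is
\begin{align}\label{e:Y}
Y_{\al\beta}^\ell=\sigma'(Z_\al^\ell)\big(\xi_{\al\beta}^\ell+\nu_\ell\,\sigma(Z_\beta^\ell)\big).
\end{align}
Here $\xi^H=0$, the $\xi^\ell$ are centered Gaussian and independent of the forward variables, and $\xi^{\ell-1}$ has the same second moments as $Y^\ell$. This is clear for $\ell=H$. If it holds for $\ell$, then
\begin{align*}
\bE\frac{\del Y^\ell_{\al\beta}}{\del Z_\al^\ell}=0,\qquad\bE\frac{\del Y^\ell_{\al\beta}}{\del Z_\beta^\ell}=\mu_\ell^2\nu_\ell.
\end{align*}
The coefficient of $\sigma(Z_\beta^{\ell-1})$ in the variable of $D_\beta q_\al^{\ell-1}$ is therefore $\prod_{j\geq\ell}\mu_j^2+\mu_\ell^2\nu_\ell=\nu_{\ell-1}$. This proves \eqref{e:Y}.

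By \eqref{e:grad},
\begin{align*}
D_\beta g_\al\cdot D_{\beta'}g_{\al'}\to\sum_{\ell=1}^HC_{\ell-1}(\al\cdot\al')T_\ell,\qquad T_\ell=\bE Y_{\al\beta}^\ell Y_{\al'\beta'}^\ell.
\end{align*}
This vanishes if $\al\perp\al'$, which disposes of two of the four terms in \eqref{e:product}. In the other two, $\al,\al'$ are orthogonal to $\beta,\beta'$. Then \eqref{e:Y} gives
\begin{align*}
T_\ell=\dot C_\ell(\al\cdot\al')\big(T_{\ell+1}+\nu_\ell^2C_\ell(\beta\cdot\beta')\big),\qquad T_{H+1}=0.
\end{align*}
So the limit is $\sum_k\nu_k^2\Theta_k(\al\cdot\al')C_k(\beta\cdot\beta')$, and \eqref{e:commutator} follows.

It remains to determine the sign. Let $\chi_\ell(c)=\bE\sigma(Z)\sigma(Z')$, where $Z,Z'$ are centered Gaussians with variance $C_{\ell-1}(1)$ and covariance $c$. Then $C_\ell=\chi_\ell(C_{\ell-1})$ and $\dot C_\ell=\chi_\ell'(C_{\ell-1})$. The Hermite expansion gives $\chi_\ell(c)=\sum_jp_jc^j$ with $p_j\geq0$. Infinitely many $p_j$ are positive, since $\sigma$ is not a polynomial.

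The function $E_\ell(c)=c\chi_\ell'(c)/\chi_\ell(c)$ is the mean of $j$ under the weights $p_jc^j$. Its derivative in $\ln c$ is the corresponding variance, so $E_\ell$ is positive and strictly increasing for $c>0$. Each $C_\ell$ is also positive and strictly increasing on $(0,1]$. Hence
\begin{align*}
\frac{\Theta_k(\rho)}{C_k(\rho)}=\sum_{\ell=1}^k\prod_{j=\ell}^kE_j\big(C_{j-1}(\rho)\big)
\end{align*}
is strictly increasing on $(0,1]$. Every bracket in \eqref{e:commutator} is thus positive for $0<\rho<1$, and $\nu_H=1$.
\end{proof}

We now turn this commutator into a term of the form \eqref{e:defect}. Given five linearly independent unit vectors $z_1,z_2,z_3,x',x$, let $X_w=\{z_1,\dots,z_w,x'\}$ for $w=1,2,3$. Let $U$ be the vector equal to one at $z_1$ and $x'$, and to zero elsewhere. Define
\begin{align}\label{e:Delta}
\Delta_w=P_{X_w}\big(\fK^{(4)}[u^{X_w,U}]-\fK^{(4)}[u^{X_1,U}]\big)(x),\qquad w=2,3,
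\end{align}
where the operators and the paths are formed with $\fK^{(2)}$ in place of $K_0^{(2)}$.

\begin{proposition}\label{p:fourth}
If $\sigma$ is odd and $d\geq5$, then $(\Delta_2,\Delta_3)\neq(0,0)$ for almost every choice of the five unit vectors.
\end{proposition}

\begin{proof}
The iterated integrals of \eqref{e:path} are analytic in the positive definite matrix $K$. By Proposition \ref{p:limit}, $\Delta_2^2+\Delta_3^2$ is therefore analytic on the convex set of positive definite $5\times5$ matrices with unit diagonal. For $d\geq5$, the Gram matrix of five independent uniform unit vectors has a density on this set. So it suffices to find one point where the function is not zero.

Take the $z_i$ orthogonal to $x$ and $x'$, with $x\cdot x'=1/2$ and $z_i\cdot z_j=1-\eps$ for $i\neq j$. The kernel $\fK^{(2)}$ is block diagonal, and has a constant diagonal $k_0$. Thus $\Delta_w=J_w-J_1$, where $J_w$ is the contraction of the triple iterated integrals of $u^{X_w,U}$ with
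\begin{align*}
N(\cdot,\cdot,\cdot)=\fK^{(4)}(x,\cdot,\cdot,\cdot)-\frac{\fK^{(2)}(x,x')}{k_0}\,\fK^{(4)}(x',\cdot,\cdot,\cdot).
\end{align*}
By the spectral theorem, these paths have bounded variation uniformly in $\eps$. The constant vector is an eigenvector of the block of the $z_i$, so
\begin{align*}
u_{x'}(t)=1-e^{-k_0t},\qquad\sum_iu_{z_i}(t)=1-e^{-(k_0+(w-1)\fK^{(2)}(z_1,z_2))t}.
\end{align*}

Let $\eps\to0$. By the continuity in Proposition \ref{p:limit}, we may replace each $z_i$ in $N$ by one vector $z$. After a change of time, $J_w$ converges to the contraction of $N$ along the planar path $u_z=1-e^{-wt}$, $u_{x'}=1-e^{-t}$.

Since $\sigma$ is odd, $D_{-z}=-D_z$. Replacing $z$ by $-z$ does not change the Gram matrix of $z,x,x'$, so the entries of $N$ with an odd number of arguments $z$ vanish. The entry $N_{x'x'x'}$ contributes a term independent of $w$. The remaining entries contribute
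\begin{align*}
\int\Big(\tfrac12u_z^2N_{x'zz}+u_z(1-u_z)N_{zx'z}+\tfrac12(1-u_z)^2N_{zzx'}\Big)\rd u_{x'}=\tfrac12N_{x'zz}+\frac{B_1}{w+1}+\frac{B_2}{2w+1},
\end{align*}
where $B_1=N_{zx'z}-N_{x'zz}$ and $B_2=\frac12N_{x'zz}-N_{zx'z}+\frac12N_{zzx'}$.

Now $B_1+2B_2=N_{zzx'}-N_{zx'z}$. This is positive by Proposition \ref{p:commutator}, applied with $\rho=1/2$ and $\rho=1$. In particular $(B_1,B_2)\neq0$. The limits of $\Delta_2$ and $\Delta_3$ are
\begin{align*}
-\frac{B_1}6-\frac{2B_2}{15}\qquad\text{and}\qquad-\frac{B_1}4-\frac{4B_2}{21}.
\end{align*}
These two linear forms are independent, so they do not both vanish. Hence $(\Delta_2,\Delta_3)\neq0$ for small $\eps>0$.
\end{proof}

\section{A Priori Estimates}\label{s:prior}

We first record a fact that holds at every width.

\begin{lemma}\label{l:analytic}
Under Assumption \ref{a:analytic}, the regular training sets with $n$ samples form an open set, on which $S\mapsto\theta_S$ is analytic.
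\end{lemma}

\begin{proof}
Let $S$ be regular, and let $\la>0$ be the smallest eigenvalue of $K^{(2)}(X,X)$ at $\theta_S$. The network extends holomorphically to a complex neighborhood of $(X,\theta_S)$. We choose it so small that the matrix $(g_{x_\al}^\top g_{x_\beta})$ stays within $\la/2$ of its value at $(X,\theta_S)$. The residual $r$ solves $\dot r=-K^{(2)}r$. As long as a complex trajectory stays in this neighborhood, its residual decays at rate $\la/2$, and its remaining length is at most a constant times the current residual.

Choose $T$ such that $\theta_T$ is very close to $\theta_S$. The solution at time $T$ is holomorphic in the training set near $S$. For all nearby complex training sets, the trajectory therefore stays in the neighborhood after time $T$, and converges uniformly. A uniform limit of holomorphic maps is holomorphic. For real training sets the limit fits the data and its tangent kernel is positive definite.
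\end{proof}

In the rest of this section we work under Assumptions \ref{a:analytic} and \ref{a:wide}. With high probability, $\|A^\ell\|$, $|a|_2$ and $|h_x^1|_2$ are bounded at $\theta_0$. They are then bounded on any ball $\|\theta-\theta_0\|\leq C\sqrt m$. By \eqref{e:grad}, so is $\|g_x\|$. On such a ball,
\begin{align}\label{e:lip}
|h_x^\ell(\theta)-h_x^\ell(\theta')|_2+|s_x^\ell(\theta)-s_x^\ell(\theta')|_2+|\varphi_x(\theta)-\varphi_x(\theta')|\lesssim\|\theta-\theta'\|/\sqrt m.
\end{align}
There is no such Lipschitz bound for the backward vectors. We use instead the following consequence of H\"older's inequality. If the entries of $w$ are bounded by a constant and $0<\eta\leq1$, then
\begin{align}\label{e:holder}
|wv|_2\lesssim|w|_2^{1-\eta}|v|_{2/\eta}.
\end{align}

\begin{lemma}\label{l:taylor}
Fix $k,J\geq1$ and a finite list of tame directions, evaluated at $\theta_0$. With high probability the following holds for every curve $\tilde\theta(\la)=\theta_0+\sum_{j=1}^J\la^j\xi_j$, $0\leq\la\leq1$, in which each $\xi_j$ is a combination of directions in the list with coefficients in $[-1,1]$.
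\begin{enumerate}
\item[(i)] The functions $\varphi_x(\tilde\theta(\la))$ and $g_x(\tilde\theta(\la))$ differ from their Taylor polynomials of degree $k-1$ at $\la=0$ by $\OO(\la^k)$.
\item[(ii)] If $\|\theta-\theta_0\|\leq\sqrt m$ and $\delta=\|\theta-\tilde\theta(\la)\|/\sqrt m$, then
\begin{align*}
\|g_x(\theta)-g_x(\tilde\theta(\la))\|\lesssim\delta^{1-1/k}+\la^k.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
The Taylor coefficients of $h,s,q,b$ along the curve are combinations, with bounded coefficients, of finitely many tame vectors. By Proposition \ref{p:limit}, any fixed number of their norms $|\cdot|_p$ are bounded, uniformly over the curves. Let $\bar h,\bar s$ be the Taylor polynomials of degree $k$, and $\bar q,\bar b$ those of degree $k-1$. We show, layer by layer, that
\begin{align}\label{e:rem}
|h-\bar h|_2+|s-\bar s|_2\lesssim\la^{k+1},\qquad|q-\bar q|_2+|b-\bar b|_2\lesssim\la^k.
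\end{align}

The vectors $h^1$ and $a$ are polynomials in $\la$. So is $A^\ell$, and its coefficients have bounded operator norm. Multiplication by $A^\ell$ or its transpose therefore preserves the estimates.

For the activation, $|\sigma(h)-\sigma(\bar h)|_2\lesssim\la^{k+1}$. By Taylor's theorem in each coordinate, $|\sigma(\bar h_i)-\bar s_i|$ is at most $\la^{k+1}$ times a polynomial in the absolute values of the coefficients of $\bar h_i$. The moment bounds give the estimate for $s$. For the backward pass we write
\begin{align*}
b-\bar b=\sigma'(h)(q-\bar q)+\big(\sigma'(h)-\sigma'(\bar h)\big)\bar q+\big(\sigma'(\bar h)\bar q-\bar b\big).
\end{align*}
The first term is $\OO(\la^k)$ by induction. The second is $\OO(\la^k)$ by \eqref{e:holder} with $\eta=1/(k+1)$. The third is again handled by Taylor's theorem in each coordinate. This proves \eqref{e:rem}, and (i) follows from \eqref{e:grad}.

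For (ii), let $w=\sigma'(h(\theta))-\sigma'(h(\tilde\theta))$. Its entries are bounded, and $|w|_2\lesssim\delta$ by \eqref{e:lip}. We have
\begin{align*}
b(\theta)-b(\tilde\theta)=\sigma'(h(\theta))\big(q(\theta)-q(\tilde\theta)\big)+w\big(q(\tilde\theta)-\bar q\big)+w\bar q.
\end{align*}
By \eqref{e:rem} and \eqref{e:holder}, the last two terms are $\OO(\la^k+\delta^{1-1/k})$. The change in $q^{\ell-1}$ is at most a constant times the change in $b^\ell$, plus $\OO(\delta)$. Since $\delta\lesssim1$, downward induction on $\ell$ and \eqref{e:grad} give (ii).
\end{proof}

\begin{proposition}\label{p:truncate}
For each $p\geq2$ there is $\Gamma_0>0$ such that the following holds with high probability. For every absolutely continuous path $u:[0,\infty)\to\bR^\cX$ with $u(0)=0$ and $|u|\leq\Gamma_0$, the solution of $\del_t\theta_t=\sqrt m\sum_xg_x(\theta_t)\dot u_x$ satisfies, on $\cX$,
\begin{align}\label{e:truncate}
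\varphi_x(\theta_\infty)-\varphi_x(\theta_0)=\sum_{j=2}^p\cK^{(j)}[u](x)+\OO(|u|^p),\qquad\sup_t\|g_x(\theta_t)-g_x(\theta_0)\|\lesssim|u|.
\end{align}
\end{proposition}

\begin{proof}
Since the gradients are bounded, the solution stays in the ball $\|\theta-\theta_0\|\leq\sqrt m$ if $\Gamma_0$ is small. Write $u=\Gamma\hat u$ with $\Gamma=|u|$. The iterated integrals $\hat I$ of $\hat u$ lie in $[-1,1]$. Set
\begin{align*}
\tilde\theta_t(\la)=\theta_0+\sum_{j=1}^{p-1}\la^j\sum_{x_1,\dots,x_j}\hat I_{x_1\cdots x_j}(t)\,(D_{x_j}\cdots D_{x_1}\theta)(\theta_0).
\end{align*}
Lemma \ref{l:taylor} applies to these curves, uniformly in $t$ and $\hat u$.

For fixed $m$, the argument that gave \eqref{e:chen} shows that $\tilde\theta_t(\la)$ is the Taylor polynomial of degree $p-1$ of the solution driven by $\la\hat u$. Comparing coefficients, $\tilde\theta_t$ solves the integral equation exactly if $g_x(\tilde\theta_s(\la))$ is replaced by its Taylor polynomial of degree $p-2$. At $\la=\Gamma$, Lemma \ref{l:taylor}(i) therefore gives
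\begin{align*}
\tilde\theta_t=\theta_0+\sqrt m\sum_x\int_0^tg_x(\tilde\theta_s)\rd u_x(s)+\OO(\sqrt m\,\Gamma^p).
\end{align*}
Let $\delta=\sup_t\|\theta_t-\tilde\theta_t\|/\sqrt m$, which is finite. Subtracting the two equations and using Lemma \ref{l:taylor}(ii) with $k=p$, we get
\begin{align*}
\delta\leq C\Gamma^p+C\Gamma\delta^{1-1/p}.
\end{align*}
Thus either $\delta\leq2C\Gamma^p$ or $\delta\leq(2C\Gamma)^p$. In both cases $\delta\lesssim\Gamma^p$.

The Taylor polynomial of degree $p-1$ of $\varphi_x(\tilde\theta_\infty(\la))$ agrees with that of the true solution, which is given by \eqref{e:chen}. The first claim now follows from \eqref{e:lip} and Lemma \ref{l:taylor}(i). For the second, $\|g_x(\theta_t)-g_x(\tilde\theta_t)\|\lesssim\Gamma^{p-1}$ by part (ii), and $\|g_x(\tilde\theta_t)-g_x(\theta_0)\|\lesssim\Gamma$ by part (i).
\end{proof}

We apply this to gradient flow. Recall that $\kappa=\max_{\cX^3}|\cK^{(3)}|$, which tends to zero in probability by Proposition \ref{p:limit}. We write $F_S=F(\cdot,\theta_S)$.

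\begin{proposition}\label{p:trained}
There is $\ga_1>0$ such that the following holds with high probability. For all $\ga\leq\ga_1$, every $S\in\mathcal S_\ga$ is regular, and $\|\theta_S-\theta_0\|\lesssim\ga\sqrt m$. Let $X$ be its inputs, let $r$ be as in \eqref{e:labels}, and let $U=K_0^{(2)}(X,X)^{-1}r$. Then there is a vector $V=U+\OO(\ga)$ such that, on $\cX$,
\begin{align}\label{e:trained}
F_S=K_0^{(2)}(\cdot,X)V+\ga\,\cK^{(3)}[u^{X,U}]+\ga^2\cK^{(4)}[u^{X,U}]+\OO(\ga^3+\kappa\ga^2).
\end{align}
\end{proposition}

\begin{proof}
The flow has the form in Proposition \ref{p:truncate}, with $\dot u=(y-f(X,\theta_t))/\sqrt m$. So $\dot u(0)=\ga r$ and $\ddot u=-K_t\dot u$, where $K_t$ is the tangent kernel on $X$ at time $t$. With high probability $K_0\succeq2cI$ for all $X\subset\cX$.

By \eqref{e:truncate}, applied to the stopped path, $K_t\succeq cI$ as long as the variation of $u$ up to time $t$ is below a small constant. During this time $\|\dot u\|\lesssim\ga e^{-ct}$, so the variation is $\OO(\ga)$. For small $\ga_1$ it never reaches that constant. Hence $S$ is regular, $|u|\lesssim\ga$, and $\|K_t-K_0\|\lesssim\ga$.

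Duhamel's formula gives $\|\dot u-\ga e^{-tK_0}r\|\lesssim\ga^2te^{-ct}$, and so $|u-\ga u^{X,U}|\lesssim\ga^2$. By multilinearity of the iterated integrals,
\begin{align*}
\cK^{(3)}[u]=\ga^2\cK^{(3)}[u^{X,U}]+\OO(\kappa\ga^3),\qquad\cK^{(4)}[u]=\ga^3\cK^{(4)}[u^{X,U}]+\OO(\ga^4).
\end{align*}
We insert these in \eqref{e:truncate} with $p=4$, divide by $\ga$, and set $V=u(\infty)/\ga$.
\end{proof}

\section{Proof of Theorem \ref{t:exact}, Corollary \ref{c:vacuous} and Theorem \ref{t:approx}}\label{s:proofs}

\begin{proof}[Proof of Theorem \ref{t:exact}]
By Fubini's theorem, for almost every $\theta_0$ the conclusion of Proposition \ref{p:third} holds for almost every $(X,z,U,e)$. Fix such a $\theta_0$. If $y=f(X,\theta_0)$, the flow does not move. In that case $(S,z)\in\cP_n$ exactly when $K_0^{(2)}(X',X')$ is positive definite, where $X'=(X,z)$. Hence $\cD_n$ is nonempty. On $\cP_n$ define
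\begin{align*}
v_\al(S,z)=\nabla_xf_{S^z}(x_\al)-\nabla_xf_S(x_\al),\qquad\Phi(S,z)=\prod_{\al=1}^n\|v_\al(S,z)\|^2.
\end{align*}
These functions are analytic by Lemma \ref{l:analytic}.

\emph{Step 1: $\Phi$ does not vanish identically on any component of $\cP_n$.} Each component contains the pairs with $y=f(X,\theta_0)$ for an open set of $(X,z)$. Choose such an $(X,z)$, and $U$ and $e$, for which all $Q_\al\neq0$. Consider the labels
\begin{align*}
y=f(X,\theta_0)+\eps K_0^{(2)}(X,X)U.
\end{align*}
For small $\eps$ the pair $(S,z)$ lies in the same component. The residual decays exponentially, and the tangent kernel changes by $\OO(\eps)$. By Duhamel's formula, the flow for $S$ is driven by $\eps u^{X,U}+\OO(\eps^2)$, where the error is in total variation.

By \eqref{e:chen}, the added label is $f_S(z)=f(z,\theta_0)+\eps K_0^{(2)}(z,X)U+\OO(\eps^2)$. So the flow for $S^z$ is driven by $\eps u^{X',U}+\OO(\eps^2)$. The function $f_{S^z}-f_S$ vanishes on $X'$, and is therefore fixed by $P_{X'}$. Applying $P_{X'}$ to \eqref{e:chen} with $p=3$ and differentiating in $x$ gives
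\begin{align*}
e\cdot v_\al(S,z)=\eps^2Q_\al+\OO(\eps^3).
\end{align*}
Thus $\Phi\neq0$ for small $\eps\neq0$.

\emph{Step 2: if $\Phi(S_0,z)\neq0$, then $\varrho(S)=R(\theta_S)$ is constant near $S_0$.} By \eqref{e:reg}, if $\theta_S$ fits a regular training set $\tilde S$, then $\varrho(\tilde S)\leq\varrho(S)$. In particular $\varrho(S^z)\leq\varrho(S)$. For $S=(X,y)$ near $S_0$ and small $V\in(\bR^d)^n$, define
\begin{align*}
M_V(S)=\big(X+V,\ f_S(X+V)\big),\qquad M_V^z(S)=\big(X+V,\ f_{S^z}(X+V)\big).
\end{align*}
These training sets are regular, and neither map increases $\varrho$. Let $v_\al=v_\al(S_0,z)$. For $t\in\bR^n$ let $V(t)=(t_1v_1,\dots,t_nv_n)$, and set
\begin{align*}
\Lambda(S;t,V)=M_{V-V(t)}\big(M^z_{V(t)}(S)\big).
\end{align*}
The map $\Lambda$ is analytic, $\Lambda(S;0,0)=S$, and $\varrho(\Lambda(S;t,V))\leq\varrho(S)$.

The inputs of $\Lambda(S;t,V)$ are $X+V$. We compute its labels for $S=S_0$ and $V=0$. Let $S_1=M_{V(t)}^z(S_0)$. Since $f_{S_1}$ fits $S_1$ and $\theta_{S_1}=\theta_{S_0}+\OO(\|t\|)$, the label of $x_\al$ is
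\begin{align*}
f_{S_1}(x_\al)&=f_{S_0^z}(x_\al+t_\al v_\al)-t_\al v_\al\cdot\nabla_xf_{S_0}(x_\al)+\OO(\|t\|^2)\\
&=y_\al+t_\al\|v_\al\|^2+\OO(\|t\|^2).
\end{align*}
So the derivative of $\Lambda$ in $(t,V)$ at $(S_0;0,0)$ is block triangular and invertible. By the implicit function theorem, for any two training sets $S,\tilde S$ close enough to $S_0$ there are small $t,V$ with $\Lambda(S;t,V)=\tilde S$. Hence $\varrho(\tilde S)\leq\varrho(S)$. Exchanging $S$ and $\tilde S$ gives equality.

\emph{Step 3: conclusion.} By Step 1, the zero set of $\Phi$ is null. Since $\cP_n$ is open, Fubini's theorem shows that almost every $S\in\cD_n$ has some $z$ with $\Phi(S,z)\neq0$. Step 2 then gives (i).

For (ii), take a ball in $\cP_n$ and a point of it where $\Phi\neq0$. On each segment from this point to another point of the ball, $\Phi$ has finitely many zeros. The function $\varrho$ is continuous and is locally constant away from these zeros, so it is constant on the ball. It is therefore constant on each component of $\cP_n$. Each component contains a pair with $\theta_S=\theta_0$, and (ii) follows.
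\end{proof}

\begin{proof}[Proof of Corollary \ref{c:vacuous}]
Let $S$ and $S^+$ be the training sets on $X$ and $X^+$ with the given labels, and choose $z\in\cX\setminus X^+$. Multiply all initial residuals by $\la\in[0,1]$. For small $c$, Proposition \ref{p:trained} shows that the resulting training sets are regular. It also shows that their predictions at $z$ are within $Cc\sqrt m$ of $f(z,\theta_0)$. If $Cc\leq\ga_1$, they remain regular when $z$ is added with this label.

Hence $S\in\cD_{|X|}$ and $S^+\in\cD_{|X^+|}$. For large $m$, Theorem \ref{t:exact} applies almost surely, and gives $R(\theta_{S^+})=R(\theta_0)=R(\theta_S)$. Since $\theta_{S^+}$ fits $S$, it is the required minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:approx}]
Regularity is part of Proposition \ref{p:trained}. With high probability, all the operators $P_X$, $X\subset\cX$, are bounded by a constant.

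\emph{The lower bound.} Let $z_1,z_2,z_3,x',x\in\cX$ be as in Proposition \ref{p:fourth}, and fix $w\in\{2,3\}$ with $\Delta_w\neq0$. Let $U$ be the vector in \eqref{e:Delta} multiplied by a constant $c_0>0$. We take $c_0$ so small that all entries of $\fK^{(2)}U$ are at most $1/3$ in absolute value.

Let $R$ be any function. We may assume that $\cE=\cE_\ga(R)\leq\ga^2$. Let $S_\pm\in\mathcal S_\ga$ have inputs $X_1$ and $r=\pm K_0^{(2)}(X_1,X_1)U$. Let $\theta_\pm$ minimize $R$ subject to fitting $S_\pm$. By \eqref{e:trained} and the definition of $\cE$,
\begin{align*}
F(\cdot,\theta_\pm)=\pm K_0^{(2)}U+\OO(\ga)\quad\text{on }\cX.
\end{align*}
Let $S_\pm'$ be the training set on $X_w$ labeled by $\theta_\pm$. For small $\ga_0$ it belongs to $\mathcal S_\ga$. The point $\theta_\pm$ also minimizes $R$ subject to fitting $S_\pm'$. Both trained networks are therefore within $\cE$ of $F(\cdot,\theta_\pm)$, and
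\begin{align}\label{e:close}
\max_\cX|F_{S_\pm'}-F_{S_\pm}|\leq2\cE.
\end{align}

The vector $U$ of Proposition \ref{p:trained} is $\pm U$ for $S_\pm$, and $\pm U+\OO(\ga)$ for $S_\pm'$. We apply $P_{X_w}$ to \eqref{e:trained} for both training sets. The first terms disappear, and we get
\begin{align*}
P_{X_w}(F_{S_\pm'}-F_{S_\pm})(x)=\ga T_3\pm\ga^2T_4+\OO(\ga^3+\kappa\ga^2),
\end{align*}
where $T_j=P_{X_w}(\cK^{(j)}[u^{X_w,U}]-\cK^{(j)}[u^{X_1,U}])(x)$. Subtracting the two identities removes $T_3$. By \eqref{e:close},
\begin{align*}
\ga^2|T_4|\leq C(\cE+\ga^3+\kappa\ga^2).
\end{align*}
By Proposition \ref{p:limit}, $T_4\to c_0^3\Delta_w\neq0$ and $\kappa\to0$ in probability. For small $\ga_0$ this gives $\cE\geq c\ga^2$. The event on which it holds depends neither on $R$ nor on $\ga$.

\emph{The upper bound.} Let $S\in\mathcal S_\ga$ have inputs $X$. The parameters that fit $S$ form a nonempty closed set, so some of them are closest to $\theta_0$. Let $\theta$ be any such point. Then $\|\theta-\theta_0\|\leq\|\theta_S-\theta_0\|\lesssim\ga\sqrt m$. By Lemma \ref{l:taylor}(ii) with $\la=0$ and $k=2$, the tangent kernel at $\theta$ is bounded below if $\ga_0$ is small. So there are Lagrange multipliers $u_\beta$ with
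\begin{align*}
\theta=\theta_0+\sqrt m\sum_{\beta\in X}g_\beta(\theta)u_\beta,\qquad\sum_\beta|u_\beta|\lesssim\ga.
\end{align*}
Set
\begin{align*}
\tilde\theta=\theta_0+\sum_\beta u_\beta(D_\beta\theta)(\theta_0)+\sum_{\beta,\beta'}u_\beta u_{\beta'}(D_{\beta'}D_\beta\theta)(\theta_0).
\end{align*}
This is a point on a curve as in Lemma \ref{l:taylor}, with $\la=\sum_\beta|u_\beta|$. By part (i) with $k=2$, it solves the same equation as $\theta$, up to $\OO(\sqrt m\,\ga^3)$. By part (ii) with $k=3$, the distance $\delta=\|\theta-\tilde\theta\|/\sqrt m$ satisfies $\delta\lesssim\ga^3+\ga\delta^{2/3}$. Hence $\delta\lesssim\ga^3$.

We now expand $\varphi_x(\tilde\theta)$ by part (i) with $k=3$. The coefficients of the quadratic term are combinations of the numbers $\sqrt m\,\nabla_\theta^2f(x_1,\theta_0)[g_{x_2},g_{x_3}]$ with $x_1,x_2,x_3\in\cX$. These are $\OO(\kappa)$, because
\begin{align*}
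2\nabla_\theta^2f(x_1,\cdot)[g_{x_2},g_{x_3}]=K^{(3)}(x_1,x_2,x_3)+K^{(3)}(x_1,x_3,x_2)-K^{(3)}(x_2,x_3,x_1).
\end{align*}
Together with \eqref{e:lip}, this gives $F(\cdot,\theta)=K_0^{(2)}(\cdot,X)u/\ga+\OO(\ga^2+\kappa\ga)$. Thus $P_XF(\cdot,\theta)=\OO(\ga^2+\kappa\ga)$. By \eqref{e:trained}, $P_XF_S$ satisfies the same bound. The difference $F(\cdot,\theta)-F_S$ vanishes on $X$, so it is fixed by $P_X$. It is therefore $\OO(\ga^2+\kappa\ga)$, which completes the proof.
\end{proof}

\end{document}
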